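# Dimension-Free Validity of Max-Test Calibration after Stability Selection without Sample Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-test-calibrated Stein shrinkage chooses a submodel by complementary-pairs stability selection (CPSS) and tests it on an independent sample. We ask how much validity is lost when the same responses serve both purposes. Suppose that the stability threshold is $\pi>1/2$ and that each half-sample fit retains at most $k$ variables. We prove that the Rényi entropy of order $1/(2\pi)$ of the selected set is at most a constant multiple of $k$, for every base selector, design, sample size and number of predictors. A test with level $\alpha$ at each fixed submodel therefore has size at most $C_\pi^k\alpha^{1-1/(2\pi)}$ at the selected one. The exponent is exact for the maximum partial-$t$ test once $k$ reaches the denominator of $2\pi-1$. At $\pi=0.6$ it equals $1/6$, and it is attained with a fixed-penalty LASSO as base selector. No dimension-free correction exists for $\pi\le1/2$, or for a single full-sample LASSO step. Under a growth condition on $k$, the null shrinkage weight still vanishes without a split, and the corrected test keeps the first-order critical value of a fixed-submodel test that uses every observation.

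*Keywords:* honest estimation; post-selection inference; Rényi entropy.

## 1 Introduction

A submodel chosen from the data cannot usually be tested as though it had been specified in advance. Sample splitting restores validity, but it withholds observations from both selection and testing (Wasserman and Roeder, 2009). Yüzbaşı (2026) accepts this cost in a shrinkage procedure for $p\gg n$. One sample selects a small core of predictors by CPSS. A second sample supplies a maximum partial-$t$ statistic, whose simulated null law gives both a p-value and a Stein weight. That article warns that CPSS does not replace the split, and its validity theorem excludes reuse of the responses. We ask how large the damage from reuse can be.

Several literatures offer alternatives to splitting; Neufeld et al. (2026) give a recent review. Simultaneous inference protects against every selector (Berk et al., 2013), but for models of size $k$ its worst-case multiplier is of order $\sqrt{k\log(p/k)}$ (see Bachoc et al., 2018). Conditional and locally simultaneous methods use the structure of the selection rule (Lee et al., 2016; Zrnic and Fithian, 2024). In particular, Fithian et al. (2015) give a conditional version of the max-$t$ test of Buja and Brown (2014). Other methods add noise to the selection step (Rasines and Young, 2023; Zrnic and Jordan, 2023). Selection effects can also be bounded by the information that the selector extracts (Dwork et al., 2015; Russo and Zou, 2020; Esposito et al., 2021). Subsample stability and replicability have been used to construct private algorithms (Thakurta and Smith, 2013; Bun et al., 2023). We know of no dimension-free post-selection guarantee for unmodified stability selection.

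The closest earlier results are the false-selection bounds of Meinshausen and Bühlmann (2010) and Shah and Samworth (2013). For iid observations, a variable selected on a half-sample with probability $p_j$ is stable with probability at most $p_j^2/(2\pi-1)$. With probability $1-\eta$, this confines the stable set to a fixed pool of at most $k^2/\{(2\pi-1)\eta\}$ variables. A union bound over subsets of the pool would already remove $p$. Its power of $\alpha$, however, is only about $1/(1+k/\pi)$.

Our central object is the law of the whole stable set. We keep the observation of those authors that a stable variable must often be found by two independent halves. We combine it with an entropy argument in the spirit of Shearer's lemma (Chung et al., 1986), adapted to a covering that depends on the data.

The article makes four contributions.

1. It bounds the Rényi entropy of the stable set using only the budget and the threshold. Fixed designs and nonidentically distributed observations are allowed.
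2. It derives a finite-sample size bound for any test at the selected core, with a power of $\alpha$ that does not deteriorate with the budget.
3. It shows that this power is exact for the maximum test, and that $\pi=1/2$ is the boundary for dimension-free correction.
4. It shows that the null weight, the first-order critical value and the refit noise remain controlled without a split.

Section 2 defines the procedure, Section 3 states the results, and Section 4 discusses their scope. Proofs are in Appendix A.

## 2 Methodology

### 2.1 Model and notation

Let
$$
y=\mu+\varepsilon,\qquad \mu=X\beta^0,\qquad \varepsilon\sim N_n(0,\sigma^2I_n),
$$
with a fixed $n\times p$ design $X$. A mandatory set $A_0$ of predictors is chosen in advance. A *core* is a set $A=A_0\cup E$, where $E$ consists of optional predictors. The hypothesis $H_0(A)$ states that $\beta^0$ vanishes outside $A$.

Write $M_A$ for the projector onto $\operatorname{col}(\mathbf 1,X_A)^\perp$ and $d_A$ for its rank. For each $j\notin A$ with $M_AX_j\ne0$, put $u_{Aj}=M_AX_j/\|M_AX_j\|$.

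### 2.2 Same-sample CPSS

Split the rows into two halves $B$ times, independently of $y$. On the halves of split $b$, a base selector returns sets $S_b$ and $S_b'$ of optional predictors. The stable set and the selected core are
$$
\widehat E=\Big\{j:\frac1{2B}\sum_{b=1}^B\big(\mathbf 1\{j\in S_b\}+\mathbf 1\{j\in S_b'\}\big)\ge\pi\Big\},
\qquad \widehat A=A_0\cup\widehat E .
$$
Rounding $\pi$ up to a multiple of $1/(2B)$ does not change $\widehat E$, so we take $2B\pi$ to be an integer. For $1/2<\pi\le1$ and a half-sample budget $k$, define
$$
\delta=2\pi-1,\qquad \gamma=1-\frac1{2\pi},\qquad K=\frac k\pi,\qquad
\Gamma=\Big(\frac{e^3\pi^2}{\delta^2}\Big)^{K}. \tag{1}
$$

### 2.3 Maximum test and shrinkage weight

For a core $A$, put
$$
Z_A=\max_j|u_{Aj}^{\mathsf T}y|/\sigma,\qquad R_A=\|M_Ay\|/\sigma,\qquad
T_A^2=\frac{(d_A-1)Z_A^2}{R_A^2-Z_A^2}. \tag{2}
$$
The maximum partial-$t$ statistic $T_A$ does not depend on $\sigma$. Replacing $y/\sigma$ by independent standard Gaussian vectors gives calibration draws $T_A^{*(1)},\ldots,T_A^{*(B_{MC})}$. Following Yüzbaşı (2026), and omitting a numerical guard, set
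$$
\widehat p_A=\frac{1+\#\{l:T_A^{*(l)}\ge T_A\}}{B_{MC}+1},\qquad
\widehat\kappa_A^{-1}=\frac1{B_{MC}}\sum_l (T_A^{*(l)})^{-2},\qquad
w_A=\Big(1-\frac{\widehat\kappa_A}{T_A^2}\Big)_+ .
$$
The positive-part estimator gives weight $w_A$ to a full-model fit and $1-w_A$ to the least-squares refit on $A$.

We set $\widehat p_A=1$ when the test is undefined. For fixed $A$ and under $H_0(A)$, the observed and simulated statistics are exchangeable, so $\mathbb P(\widehat p_A\le\alpha)\le\alpha$.

We evaluate these quantities at $A=\widehat A$, using the same response $y$ that produced $\widehat A$. The *size* is the probability that the test rejects and $H_0(\widehat A)$ is true.

## 3 Theory

Probabilities condition on the design and, except in Theorem 4, on the splits.

**Assumption 1 (Separate halves and a budget).** For each $b$, the sets $S_b$ and $S_b'$ are independent, and each has at most $k$ elements.

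This holds whenever the observations are independent and each budgeted fit, including its tuning, uses only the responses in its own half. Dependence across splits is unrestricted. Counting selections gives $|\widehat E|\le K$.

### 3.1 A small budget is not enough

Without the stability step, even one selected variable can invalidate the test.

**Proposition 1 (One full-sample LASSO step).** *Fix $\rho\in(0,1)$. Let $n=p+2$ and $X_j=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_j$, where $e_0,\ldots,e_p$ are orthonormal and orthogonal to $\mathbf 1$. Let $\beta^0=0$ and $A_0=\varnothing$, and let $J$ be the first variable on the full-sample LASSO path. As $p,B_{MC}\to\infty$,*
$$
\widehat p_{\{J\}}\overset{p}{\longrightarrow}0,\qquad
w_{\{J\}}\ge1-(1+\rho)^{-2}-o_p(1).
$$

The size thus tends to one at every fixed nominal level.

### 3.2 Information in the stable set

**Theorem 2 (Dimension-free entropy bound).** *Suppose that Assumption 1 holds and $\pi>1/2$. Every random subset $\widetilde E\subseteq\widehat E$, however it depends on the data, satisfies*
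$$
\sum_E\mathbb P(\widetilde E=E)^{1/(2\pi)}\le\Gamma^{\gamma}. \tag{3}
$$
*Equivalently, its Rényi entropy of order $1/(2\pi)$ is at most $\log\Gamma$. Its Shannon entropy obeys the same bound.*

The theorem uses neither linearity nor Gaussianity.

The linear dependence of $\log\Gamma$ on $k$ is necessary. Take iid observations from $N_k(0,I_k)$. For each coordinate, let the base selector choose between two variables by the sign of the half-sample mean. The stable set then consists of $k$ iid nondegenerate parts, whose entropies add.

**Corollary 3 (Validity without splitting).** *Under the conditions of Theorem 2, let $F_A$ be any events with $\mathbb P(F_A)\le\alpha$ for every core $A$. Then*
$$
\mathbb P\big(F_A\text{ occurs for some }A_0\subseteq A\subseteq\widehat A\big)\le(\Gamma\alpha)^\gamma. \tag{4}
$$
*In particular, the same-sample maximum test has size at most $(\Gamma\alpha)^\gamma$. Its size is at most $\alpha$ when it is run at the corrected level*
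$$
\alpha'=\Gamma^{-1}\alpha^{1/\gamma}. \tag{5}
$$

The bound permits any further pruning of the stable set. It also applies to confidence intervals. With known $\sigma$, normal intervals with multiplier $[2\log\{2(|A_0|+K)/\alpha'\}]^{1/2}$ cover the projection coefficients of all full-rank cores inside $\widehat A$ simultaneously, with probability at least $1-\alpha$. For fixed $\alpha$, $\pi$ and $|A_0|$, this multiplier is $O(\sqrt k)$ uniformly in $p$.

### 3.3 Exactness of the exponent

In the next result the splits are independent and uniformly distributed. The *fixed-penalty LASSO* minimizes half the residual sum of squares plus $\|\beta\|_1$ on the centered half-sample, without rescaling the columns. It returns its active set, truncated to $k$ elements if necessary.

**Theorem 4 (Matching lower bound).** *Fix $B$ and $\pi$. There is a constant $c=c(B,\pi)>0$ such that the following hold for every $\alpha\in(0,1)$ and $B_{MC}\ge4/\alpha$, with $\beta^0=0$ and $\sigma=1$.*

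1. *Let $\pi>1/2$, write $2\pi-1=s/m$ in lowest terms, and let $k\ge m$. For some design and base selector satisfying Assumption 1,*
$$
\mathbb P(\widehat p_{\widehat A}\le\alpha)\ge c\,\alpha^{\gamma}.
$$
*If $s=1$, the base selector can be the fixed-penalty LASSO.*
2. *Let $0<\pi\le1/2$ and $k\ge1$. For some design, CPSS with the fixed-penalty LASSO gives $\mathbb P(\widehat p_{\widehat A}\le\alpha)\ge c$.*

Yüzbaşı (2026) uses $B=50$, $\pi=0.6$ and $k=10$. For these settings, the worst-case size over designs and base selectors is of exact order $\alpha^{1/6}$ as $\alpha\downarrow0$. At that article's exploratory threshold $0.25$, no dimension-free choice of nominal level can make the worst-case size arbitrarily small.

### 3.4 Endpoint behavior without a split

Let $\widehat\mu^{\rm SM}=(I-M_{\widehat A})y$ be the fitted mean of the same-sample submodel refit.

**Corollary 5 (Refit risk).** *Under the conditions of Theorem 2,*
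$$
\mathbb E\|\widehat\mu^{\rm SM}-\mu\|^2
\le\mathbb E\|M_{\widehat A}\mu\|^2+\sigma^2\big(|A_0|+1+2K+4\log\Gamma\big).
$$

The first term is the cost of omitted signal. The noise term contains no $\log p$. In Proposition 1, by contrast, a single selected variable fits noise of order $\sigma^2\log p$.

For the weight and the power, let $\mathcal A_n$ be the family of cores with at most $K$ optional variables. With $Z_A^*$ denoting a null draw of $Z_A$, define
$$
a_A=\mathbb EZ_A^*,\qquad \underline a_n=\min_{A\in\mathcal A_n}a_A,\qquad
\lambda_A=\max_j|u_{Aj}^{\mathsf T}\mu|/\sigma .
$$

**Assumption 2 (Uniform width conditions).** The test is defined throughout $\mathcal A_n$, and
$$
\underline a_n\to\infty,\qquad \max_{A\in\mathcal A_n}a_A^2/d_A\to0,\qquad B_{MC}\to\infty .
$$
For some $C<\infty$ and $\nu>8$, we have $\mathbb P(Z_A^*\le ta_A)\le Ct^\nu$ for all $n$, all $A\in\mathcal A_n$ and all $t\in(0,1]$.

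This is Assumption 2 of Yüzbaşı (2026), imposed uniformly over cores.

**Corollary 6 (Null weight and detection).** *Let Assumptions 1 and 2 hold, with $\pi>1/2$ fixed and $k=o(\underline a_n^2)$. Fix $\eta>0$ and $\alpha\in(0,1)$.*

1. *With no correction, $\mathbb P\{w_{\widehat A}>\eta,\ H_0(\widehat A)\text{ true}\}\to0$.*
2. *Let $\mathcal D_n\subseteq\mathcal A_n$ be a deterministic family on which $\lambda_A\ge(1+\eta)a_A$ and $\|M_A\mu\|^2=o(\sigma^2d_A)$ uniformly. If $B_{MC}\alpha'\to\infty$, then $\mathbb P(\widehat p_{\widehat A}>\alpha',\ \widehat A\in\mathcal D_n)\to0$.*

The fixed-core critical value is $a_A\{1+o(1)\}$. The correction therefore costs nothing to first order, while the signal $\lambda_A$ is accumulated over all $n$ observations. When $\underline a_n^2$ is of order $\log p$, the budget condition is $k=o(\log p)$.

### 3.5 A correction based on joint frequencies

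The exponent $\gamma$ falls below $1/2$ because different stable variables can be confirmed by different splits. Whether this happens is observable. Let $\phi_E$ be the fraction of splits for which $E\subseteq S_b\cap S_b'$.

**Proposition 7 (Square-root correction).** *Under Assumption 1, define*
$$
\widetilde p_E=\tfrac32\,2^k\,\widehat p_{A_0\cup E}^{\,1/2}\big/\phi_E,
$$
*with value $\infty$ if $\phi_E=0$. The probability that $\widetilde p_E\le\alpha$ for some $E$ with $H_0(A_0\cup E)$ true is at most $\alpha$.*

## 4 Discussion

Stability selection above threshold $1/2$ provides a quantitative substitute for an independent selection sample. It does not preserve the nominal level, but the distortion is bounded in terms of the budget and threshold alone. A single LASSO step has no such property. Our guarantee concerns the joint event of selecting and rejecting a true null. It is not conditional on the selected core, as the guarantee from a split is.

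The worst-case constants are large. For $k=10$, $\pi=0.6$ and $\alpha=0.05$, equation (5) gives $\log(1/\alpha')\approx105$ for every $p$. A union bound over the possible extensions among the 19,148 optional predictors in the DepMap analysis of Yüzbaşı (2026) gives about 130. Proposition 7 requires $\widehat p\le1.1\times10^{-9}\phi_E^2$, approximately. At such levels the Bonferroni partial-$t$ p-value would replace simulation, and Corollary 3 and Proposition 7 apply to it unchanged. We do not claim that these corrections outperform a split at that sample size.

The lower bound identifies the exponent and does not describe typical designs. Its constant decays exponentially in $B$, and its LASSO does not standardize columns. The worst-case exponent for the standardized LASSO, and for CPSS averaged over all half-samples, remains open. The upper bound covers both.

## Appendix A. Proofs and technical derivations

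### A.1 Proof of Proposition 1

Put $G_j=e_j^{\mathsf T}y/\sigma$ and $\ell=\sqrt{2\log p}$. The largest and smallest of $G_1,\ldots,G_p$ are $\pm\ell\{1+o_p(1)\}$. Since $J$ maximizes $|\sqrt\rho\,G_0+\sqrt{1-\rho}\,G_j|$, we have $|G_J|=\ell\{1+o_p(1)\}$.

For $A=\{J\}$,
$$
u_{Aj}^{\mathsf T}y/\sigma=\frac{G_j-\rho G_J+\sqrt{\rho(1-\rho)}\,G_0}{\sqrt{1+\rho}} .
$$
The extreme coordinate with sign opposite to $G_J$ gives $Z_A^2=(1+\rho)\ell^2\{1+o_p(1)\}$. Since $R_A^2/d_A\to1$ in probability and $\ell^2/d_A\to0$, the same expansion holds for $T_A^2$.

A calibration draw is independent of $J$, so its $J$th coordinate is $O_p(1)$. Hence $(T_A^*)^2=\ell^2\{1+o_p(1)\}/(1+\rho)$. For each $\eta>0$, Markov's inequality shows that a fraction $1-o_p(1)$ of the squared draws lie below $(1+\eta)\ell^2/(1+\rho)$. It follows that $\widehat p_A\to0$ in probability and $\widehat\kappa_A\le\{1+o_p(1)\}\ell^2/(1+\rho)$, which gives both claims. ∎

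### A.2 Proof of Theorem 2

Write $P(E)=\mathbb P(\widetilde E=E)$. Let $Q$ be any distribution on the sets with $P(E)>0$, and define
$$
\mathbb Q=\sum_EQ(E)\,\mathbb P(\,\cdot\mid\widetilde E=E),\qquad
H=-\sum_EQ(E)\log Q(E),\qquad D=\sum_EQ(E)\log\frac{Q(E)}{P(E)} .
$$
Then $D$ is also the Kullback–Leibler divergence of $\mathbb Q$ from $\mathbb P$. We first prove
$$
\delta H\le D+\delta\log\Gamma. \tag{6}
$$

*Step 1: a covering.* Each $j\in\widetilde E$ is selected by at least $B+\delta B$ halves. It is therefore selected by both halves of at least $\delta B$ splits. Assign $j$ to the first $\delta B$ such splits, and let $U_b$ be the set of variables assigned to split $b$. Then
$$
U_b\subseteq\widetilde E\cap S_b\cap S_b',\qquad
\frac1B\sum_b\mathbf 1\{j\in U_b\}=\delta\,\mathbf 1\{j\in\widetilde E\}. \tag{7}
$$
Let $Q_b$ be the law of $U_b$ under $\mathbb Q$, and let $H_b$ be its entropy.

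*Step 2: an upper bound on $H_b$.* Put $\rho_b(U)=\mathbb P(U\subseteq S_b\cap S_b')^{1/2}$. Independence and the arithmetic–geometric mean inequality give
$$
\rho_b(U)\le\tfrac12\{\mathbb P(U\subseteq S_b)+\mathbb P(U\subseteq S_b')\}.
$$
Consequently, for $x>0$,
$$
\sum_U\rho_b(U)x^{|U|}\le\tfrac12\mathbb E\big\{(1+x)^{|S_b|}+(1+x)^{|S_b'|}\big\}\le(1+x)^k. \tag{8}
$$
By (7), $\mathbb P(U_b=U)\le\rho_b(U)^2$. The data-processing inequality then gives
$$
D\ge\sum_UQ_b(U)\log\frac{Q_b(U)}{\rho_b(U)^2}.
$$
Subtracting this from $H_b$, and using Jensen's inequality with (8), we obtain
$$
\begin{aligned}
H_b-D&\le2\sum_UQ_b(U)\log\frac{\rho_b(U)x^{|U|}}{Q_b(U)}+2\log(1/x)\,\mathbb E_{\mathbb Q}|U_b|\\
&\le2kx+2\log(1/x)\,\mathbb E_{\mathbb Q}|U_b| .
\end{aligned}
$$
Take $x=\delta/\pi\le1$. By (7), the average of $|U_b|$ over $b$ is at most $\delta K$. Hence
$$
\frac1B\sum_bH_b\le D+2\delta K\{1+\log(\pi/\delta)\}. \tag{9}
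$$

*Step 3: a lower bound on the average of $H_b$.* Reveal $\widetilde E$ in the order $j=1,\ldots,p$. Let $t_j$ be the conditional $\mathbb Q$-probability that $j\in\widetilde E$, given the earlier membership indicators. Define it arbitrarily on histories of probability zero. The chain rule and the inequality $-(1-t)\log(1-t)\le t$ give
$$
H\le\mathbb E_{\mathbb Q}\sum_j\{t_j\log(1/t_j)+t_j\}
\le\mathbb E_{\mathbb Q}\sum_{j\in\widetilde E}\log(1/t_j)+K. \tag{10}
$$

For a fixed set $U$, generate a random set sequentially with the same conditional probabilities, except that every $j\in U$ is included automatically. Call its law $Q^U$. If $E\supseteq U$ and $Q(E)>0$, then
$$
Q^U(E)=Q(E)\Big/\prod_{j\in U}t_j,
$$
where each $t_j$ is evaluated along $E$. Gibbs' inequality bounds the conditional entropy of $\widetilde E$ given $U_b$ by
$$
-\mathbb E_{\mathbb Q}\log Q^{U_b}(\widetilde E)=H-\mathbb E_{\mathbb Q}\sum_{j\in U_b}\log(1/t_j).
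$$
The entropy $H$ is at most $H_b$ plus this conditional entropy. Therefore
$$
H_b\ge\mathbb E_{\mathbb Q}\sum_{j\in U_b}\log(1/t_j).
$$
Averaging over $b$, and using (7) and (10), yields
$$
\frac1B\sum_bH_b\ge\delta(H-K). \tag{11}
$$
Because $\log\Gamma=K\{3+2\log(\pi/\delta)\}$, inequalities (9) and (11) prove (6).

*Step 4: the choice of $Q$.* Taking $Q=P$ in (6) gives the Shannon bound. Next let $\Sigma$ be the left side of (3), and take $Q(E)=P(E)^{1/(1+\delta)}/\Sigma$. Substitution gives $D=\delta H-(1+\delta)\log\Sigma$. By (6),
$$
\log\Sigma\le\frac{\delta}{1+\delta}\log\Gamma=\gamma\log\Gamma. \qquad ∎
$$

### A.3 Proof of Corollary 3

Fix an ordering of the optional sets. Let $\widetilde E$ be the first $E\subseteq\widehat E$ for which $F_{A_0\cup E}$ occurs, and let it be empty if there is none. The probability in (4) is at most
$$
\sum_E\min\{\alpha,\mathbb P(\widetilde E=E)\}
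\le\alpha^\gamma\sum_E\mathbb P(\widetilde E=E)^{1-\gamma}\le(\Gamma\alpha)^\gamma .
$$
For the maximum test, take $F_A=\{\widehat p_A\le\alpha\}$ when $H_0(A)$ is true, and $F_A=\varnothing$ otherwise. ∎

### A.4 Proof of Theorem 4

Take $A_0=\varnothing$. For part 2, set $m=1$ and $s=0$. In part 1, $m$ divides $B$ because $\delta B$ is an integer. Constants $c>0$ and $C\ge1$ depend only on $B$ and $\pi$.

Fix an integer $N\ge1$. We construct $N^m$ cores, each selected with probability at least $cN^{-m-s}$ on an event where its null tail probability is at most of order $N^{-m-s}$.

*Step 1: contrasts and splits.* Reserve $3m+s$ disjoint pairs of rows. Each pair defines a unit contrast with entries $\pm2^{-1/2}$. Call these contrasts $e_i,v_i,v_i'$ for $i\le m$ and $f_l$ for $l\le s$. A half *contains* a contrast if it contains both of its rows.

Let $V$ be the $s\times m$ matrix with entries $V_{li}=i^{l-1}$. Any $s$ of its columns are linearly independent. Define
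$$
\xi_i=e_i^{\mathsf T}y,\qquad \zeta=(f_l^{\mathsf T}y)_{l\le s}-V\xi,\qquad Ly=(\xi,\zeta).
$$
The vector $Ly$ is a nondegenerate Gaussian vector whose law does not depend on $n$ or $N$.

For $t\le m$, let $J_t$ consist of the $s$ cyclically consecutive indices starting at $t$. A split has *type $t$* if its first half contains $e_i,v_i$ for $i\in J_t$ and $v_i'$ for $i\notin J_t$, while its second half contains all the other contrasts. Let $\mathcal S$ be the event that split $b$ has type $b$ modulo $m$, for every $b$. It prescribes the positions of a fixed number of rows, so $\mathbb P(\mathcal S)\ge c$ for all large even $n$.

Let $\Theta=\{1/N,2/N,\ldots,1\}$. Choose $\omega\in(0,1/4]$ such that $\omega\|V_{J_t}^{-1}\|_{\infty\to\infty}\le1/4$ for all $t$. For $\theta\in\Theta^m$, let $F_\theta$ be the event
$$
\|\xi-\theta\|_\infty<\frac1{4N},\qquad \|\zeta\|_\infty<\frac\omega N,\qquad
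v_i^{\mathsf T}y>1\ \text{ and }\ v_i'^{\mathsf T}y>1\ \text{ for all }i .
$$
Conditions involving $\zeta$ are omitted when $s=0$. These events are disjoint, and
$$
\mathbb P(\mathcal S\cap F_\theta)\ge cN^{-m-s}. \tag{12}
$$

*Step 2: selection.* For $i\le m$ and $x\in\Theta$, introduce the column
$$
X_{i,x}=v_i+\epsilon\Big(xe_i-\frac{x^2}2v_i\Big)+v_i'+\epsilon^2\Big(xg_i-\frac{x^2}2v_i'\Big),
\qquad g_i=f_1-\sum_{l\ne i}e_l . \tag{13}
$$
When $s=0$, retain only the first two terms. Put $A_\theta=\{(i,\theta_i):i\le m\}$.

Consider the following base selector. A half containing $e_i$ reports $(i,x)$, where $x$ is the grid point nearest to $\xi_i$. The second half of a type-$t$ split can also compute
$$
V_{J_t}^{-1}\big\{(f_l^{\mathsf T}y)_{l\le s}-V_{J_t^c}\xi_{J_t^c}\big\}=\xi_{J_t}+V_{J_t}^{-1}\zeta ,
$$
and it reports the nearest grid points for $i\in J_t$. Each half reports at most $m$ variables.

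On $\mathcal S\cap F_\theta$, the variable $(i,\theta_i)$ is reported by $B+Bs/m$ halves, and no other variable is reported. Hence $\widehat A=A_\theta$.

We now show that the LASSO gives the same core when $s\le1$. Work on $\mathcal S\cap F_\theta$, where the columns are already centered within each half. The LASSO residual $z$ is the projection of the centered response onto the polyhedron
$$
\{z:|X_{i,x}^{\mathsf T}z|\le1\text{ for all }i,x\},
$$
with all vectors restricted to the half.

For $s=1$, each half contains exactly one of $v_i,v_i'$ for every $i$; denote it by $\bar v_i$. The origin is strictly feasible, so as $\epsilon\downarrow0$ the projection converges to the projection onto $\{z:|\bar v_i^{\mathsf T}z|\le1,\ i\le m\}$. Thus $\bar v_i^{\mathsf T}z\to1$, and the other contrasts of $z$ in that half converge to those of $y$. It follows that
$$
X_{i,x}^{\mathsf T}z=\bar v_i^{\mathsf T}z+\epsilon^r\{xh-x^2/2+o(1)\},
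$$
where
$$
(r,h)=\begin{cases}
(1,\ \xi_i)&\text{on a half containing }e_i,\\
(2,\ \xi_i+\zeta)&\text{on the second half of a type-}i\text{ split},\\
(2,\ -\xi_t)&\text{on the first half of a type-}t\text{ split},\ t\ne i .
\end{cases}
$$
For small $\epsilon$ these inner products are positive, and their unique maximizer over $x$ is the grid point nearest to $h$. Only that column can be active in group $i$. It must be active, because the fitted coordinate along $\bar v_i$ tends to $\bar v_i^{\mathsf T}y-1>0$.

Each half therefore selects exactly one variable from each group. The variable $(i,\theta_i)$ has frequency at least $\pi$, and every other variable has frequency below $1/2$. Again $\widehat A=A_\theta$.

For $s=0$, the same calculation applies to the half containing $e_1$ and $v_1$, and the other half has a zero design. The variable $(1,\theta_1)$ then has frequency $1/2\ge\pi$, and all others have frequency zero.

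By dominated convergence, for each fixed $n$, the probability of $\mathcal S\cap F_\theta\cap\{\widehat A\ne A_\theta\}$ tends to zero with $\epsilon$.

*Step 3: the residual direction.* For $A=A_\theta$, put $d=n-m-1$ and $r_A=M_Ay/\|M_Ay\|$. Let $\mathcal C_A$ be the closed symmetric set of unit vectors $u\in\operatorname{range}(M_A)$ such that
$$
\min_{\pm}\big\|\sqrt d\,Lu\pm(\theta,0)\big\|_\infty\le1/N .
$$
As $\epsilon\downarrow0$, $M_A$ tends to a rank-$d$ projector $M$ with $LM=L$. Also $\|My\|^2/d\to1$ in probability as $n\to\infty$. By taking $n$ large and then $\epsilon$ small, we can thus make $\sqrt d\,Lr_A-Ly$ arbitrarily small in probability for all $N^m$ cores.

The density of $Ly$ is bounded. Together with (12) and Step 2, this lets us fix $n$ and $\epsilon$ so that, for every $A=A_\theta$,
$$
\mathbb P(r_A\in\mathcal C_A)\le CN^{-m-s},\qquad
\mathbb P(\widehat A=A,\ r_A\in\mathcal C_A)\ge cN^{-m-s}. \tag{14}
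$$

Let $b_A$ be the sum of the columns in $A$. For small $\epsilon$, we also have $M_{A'}b_A\ne0$ whenever $A=A_\theta$ and $A'=A_{\theta'}$ are distinct. Indeed, in a representation of $b_A$ by the columns of $A'$, the $v_i$ coordinates force every coefficient to be $1+O(\epsilon)$. The $e_i$ coordinates then force $\theta_i=\theta_i'+O(\epsilon)$, so $\theta=\theta'$.

*Step 4: the excluded predictors.* For each $A=A_\theta$, choose a finite $\eta$-net of $\mathcal C_A$ contained in $\mathcal C_A$. For each net point $u$, add the column $\tau_2(b_A+\tau_1u)$ to the design.

After residualizing on $A$, this column has direction exactly $u$. After residualizing on another core $A'=A_{\theta'}$, its direction is within $\eta$ of that of $M_{A'}b_A$, provided $\tau_1$ is small. Hence all signed test directions for core $A$ lie within $\eta$ of $\mathcal C_A\cup\mathcal U_A$. Here $\mathcal U_A$ is a finite symmetric set that includes the directions of the excluded columns in (13) and does not depend on $\eta$.

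By (2), $T_A$ is a strictly decreasing function of the distance from $r_A$ to the nearest signed test direction. If $r_A\in\mathcal C_A$, this distance is at most $\eta$. Then $\mathbb P(T_A^*\ge T_A\mid y)$ is at most the uniform measure of the $2\eta$-neighborhood of $\mathcal C_A\cup\mathcal U_A$ in the residual sphere. As $\eta\downarrow0$, that measure decreases to $\mathbb P(r_A\in\mathcal C_A)$. For small $\eta$, therefore,
$$
\mathbb P(T_A^*\ge T_A\mid y)\le2CN^{-m-s}\qquad\text{on }\{r_A\in\mathcal C_A\}. \tag{15}
$$

The first selector of Step 2 ignores the new columns. The LASSO residual has norm at most $\|y\|$, so a column of norm less than $1/\|y\|$ is inactive. Taking $\tau_2$ small thus preserves (14), with a smaller $c$. The test does not depend on $\tau_2$.

Finally, choose $N=\lceil(8C/\alpha)^{1/(m+s)}\rceil$. On $\{r_A\in\mathcal C_A\}$, inequality (15) and $B_{MC}\ge4/\alpha$ give $\mathbb E(\widehat p_A\mid y)\le\alpha/2$. The test then rejects with conditional probability at least $1/2$. Summing (14) over the $N^m$ cores gives
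$$
\mathbb P(\widehat p_{\widehat A}\le\alpha)\ge cN^{-s}\ge c'\alpha^{s/(m+s)} .
$$
The exponent is $\gamma$ in part 1 and zero in part 2. ∎

### A.5 Proof of Corollary 5

Put $Y_A=\|(M_{A_0}-M_A)\varepsilon\|^2/\sigma^2$. Orthogonality gives
$$
\|\widehat\mu^{\rm SM}-\mu\|^2=\|M_{\widehat A}\mu\|^2+\|(I-M_{A_0})\varepsilon\|^2+\sigma^2Y_{\widehat A}.
$$
The middle term has mean at most $\sigma^2(|A_0|+1)$.

For each attainable core $A$, the variable $Y_A$ is chi-squared with at most $K$ degrees of freedom, so $\mathbb Ee^{Y_A/4}\le2^{K/2}$. By Jensen's inequality,
$$
\mathbb E(Y_A/4\mid\widehat A=A)\le\log\{2^{K/2}/\mathbb P(\widehat A=A)\}.
$$
Averaging over $A$ and using the Shannon bound in Theorem 2 gives $\mathbb EY_{\widehat A}\le2K+4\log\Gamma$. ∎

### A.6 Proof of Corollary 6

Under a true null, $Z_A$ and $R_A$ are 1-Lipschitz functions of a standard Gaussian vector. Gaussian concentration, equation (2) and $a_A^2=o(d_A)$ show that for each $t>0$ there is a $c>0$ such that
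$$
\mathbb P(|T_A/a_A-1|>t)\le4e^{-c\underline a_n^2} \tag{16}
$$
for large $n$, uniformly over true-null cores in $\mathcal A_n$. The calibration draws satisfy (16) for every core in $\mathcal A_n$. Since $\log\Gamma=o(\underline a_n^2)$, Corollary 3 gives
$$
\mathbb P\{|T_{\widehat A}/a_{\widehat A}-1|>t,\ H_0(\widehat A)\text{ true}\}\to0.
$$

Theorem 8 of Yüzbaşı (2026) states that $\widehat\kappa_{A_n}/a_{A_n}^2\to1$ in probability along any deterministic sequence of cores satisfying the width and lower-tail conditions, when $B_{MC}\to\infty$. Under Assumption 2 this applies to every sequence $A_n\in\mathcal A_n$, so the convergence is uniform. The calibration draws are independent of $\widehat A$, and the convergence therefore holds at $\widehat A$. Part 1 follows.

For $A\in\mathcal D_n$, choose $j$ attaining $\lambda_A$. Then
$$
Z_A\ge\lambda_A-|u_{Aj}^{\mathsf T}\varepsilon|/\sigma,\qquad
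R_A\le\|M_A\varepsilon\|/\sigma+o(\sqrt{d_A}).
$$
Gaussian concentration gives $\mathbb P\{T_A<(1+\eta/2)a_A\}\le4e^{-c\underline a_n^2}$. By Corollary 3,
$$
\mathbb P\{\widehat A\in\mathcal D_n,\ T_{\widehat A}<(1+\eta/2)a_{\widehat A}\}\to0 .
$$
When $T_{\widehat A}\ge(1+\eta/2)a_{\widehat A}$, inequality (16) bounds the mean of $\widehat p_{\widehat A}$ over the calibration draws by
$$
(B_{MC}+1)^{-1}+4e^{-c\underline a_n^2}=o(\alpha').
$$
Markov's inequality proves part 2. ∎

### A.7 Proof of Proposition 7

Fix $E$ with $H_0(A_0\cup E)$ true. Put $u=\frac23\,2^{-k}\alpha$ and $F=\{\widehat p_{A_0\cup E}^{\,1/2}\le u\phi_E\}$. Validity at a fixed core gives
$$
\mathbb E\big(\widehat p_{A_0\cup E}^{\,1/2}\mathbf 1_F\big)\ge\int_0^\infty\{\mathbb P(F)-t^2\}_+\,dt=\tfrac23\,\mathbb P(F)^{3/2}.
$$
With $\rho_b$ as in Section A.2, the Cauchy–Schwarz inequality bounds the left side by
$$
u\,\mathbb E(\phi_E\mathbf 1_F)\le u\,\mathbb P(F)^{1/2}\,\frac1B\sum_b\rho_b(E).
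$$
Hence $\mathbb P(F)\le2^{-k}\alpha B^{-1}\sum_b\rho_b(E)$. Sum over $E$ and apply (8) with $x=1$. ∎
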